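# Fixed-Parameter De-randomization of Approximate Inference in Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sampling approximates posterior probabilities in Bayesian networks efficiently under several parameterizations. Kwisthout proposed de-randomizations that take XP time and need the indegree as an extra parameter, and asked whether a fixed-parameter tractable de-randomization exists. We give one that needs no extra parameter. In a network $\mathcal B$ with dependence value $D_e$, posteriors can be approximated deterministically to relative error $\epsilon$ in time $2^{(D_e/\epsilon)^{O(1)}}|\mathcal B|^{O(1)}$, for any indegree, cardinality, depth, and query size. The problem remains fixed-parameter tractable if we bound only the dependence outside a given subnetwork of bounded tree-width and cardinality. For the other sampling parameterizations, we show that de-randomization, including the proposed XP results, is equivalent to $\mathsf{prBPP}=\mathsf{prP}$.

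*Keywords:* Bayesian Networks, Approximate Inference, De-randomization, Parameterized Complexity, Dependence Value, Tree-width.

## 1. Introduction

Most tractability results for approximate Bayesian inference rely on sampling. Kwisthout [13] organized these results by means of the class FERT of *fixed-error randomized tractable* problems, and studied whether the randomness can be removed. Results 19 and 20 of that paper place absolute approximation in XP once the indegree $d$ is added as a parameter. The degree of the running time then grows with the parameters. The paper leaves open whether there is a de-randomization from FERT to FPT.

In this paper we answer that question. Dagum and Chavez [5] gave a randomized algorithm for networks of bounded *dependence value* $D_e$, where exact inference is #P-hard. We show that the same problem, with the same parameters, is in FPT. Our main theorem (Theorem 4.3) is more general. The input may designate a set of *strong* arcs, which can carry arbitrary dependencies provided that they form a subnetwork of bounded tree-width and cardinality. Only the remaining arcs count towards the dependence value. One deterministic algorithm thus covers both the networks of Dagum and Chavez and those that are tractable by junction trees [14], as well as combinations of the two.

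We do not obtain an algorithm for all networks of bounded indegree. The argument for Results 19 and 20 in [13] has a gap, and we show that each of these statements is equivalent to $\mathsf{prBPP}=\mathsf{prP}$. If they are true, they also hold with FPT in place of XP and without the parameter $d$. Among the FERT entries in the overview of [13], only those for the dependence value can be de-randomized without settling this question.

The closest deterministic results that we know are the following. Dagum and Luby [7] de-randomized their algorithm for networks of bounded depth, in super-polynomial time. Deleting weak arcs [12] incurs an error that is determined by the deleted arcs and cannot be chosen freely. For bounded $D_e$, truncated inclusion–exclusion takes time $|\mathcal B|^{O(\log(D_e/\epsilon))}$, which is again an XP bound. The DNF counting algorithm of Gopalan, Meka, and Reingold [11] handles products of local functions of uniform bits, with an exponent that grows with the input size. Algorithmic regularity estimates subgraph densities, that is, products of a fixed number of two-variable functions of independent variables [9]. Recently, Yin and Zhang [21] obtained approximation schemes whose exponents do not depend on the degree, for spin systems with pairwise interactions. In our setting a table may have logarithmically many arguments, and these may be strongly dependent.

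Section 2 fixes notation. Section 3 develops the de-randomization technique. In Section 4.1 we revisit the results of [13], and in Section 4.2 we prove the new results. Section 5 concludes.

## 2. Preliminaries

### 2.1. Bayesian networks

We follow the notation of [13]. Each variable $V$ of a network $\mathcal B$ has a set $\Omega(V)$ of at least two values, a set of parents $\pi(V)$, and a conditional probability table (CPT). All CPTs are listed explicitly with rational entries, and $|\mathcal B|$ is the length of this description. MProb asks for $\Pr(\mathbf h)$, and CProb asks for $\Pr(\mathbf h\mid\mathbf e)$. Here $\mathbf h$ and $\mathbf e$ assign values to disjoint sets $\mathbf H$ and $\mathbf E$, and $\Pr(\mathbf e)>0$.

### 2.2. Approximation

Throughout, $0<\epsilon\le 1/2$. An estimate $\tilde P$ of $P$ is an *absolute* approximation (prefix aa) if $|\tilde P-P|\le\epsilon$, and a *relative* approximation (prefix ra) if $|\tilde P-P|\le\epsilon P$. Our algorithms return estimates, so they also solve the corresponding approximate decision problems.

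**Remark 2.1.** Suppose that $a=\Pr(\mathbf h,\mathbf e)$ and $b=\Pr(\mathbf e)$ can be estimated to any absolute error $\delta$. Halve $\delta$ until $\tilde b\ge2\delta/\epsilon$, which happens at the latest when $\delta\le\epsilon b/3$. Then $\tilde b$ has relative error at most $\epsilon$, and $|\tilde a/\tilde b-a/b|\le2\delta/\tilde b\le\epsilon$.

### 2.3. Complexity theory

A problem with parameter $k$ and input size $N$ is in FPT if it can be solved deterministically in time $f(k)N^{O(1)}$. It is in XP if time $O(N^{f(k)})$ suffices. Errors and probabilities act as parameters through their reciprocals. Unless stated otherwise, constants in $O(\cdot)$ are absolute.

The classes $\mathsf{prP}$ and $\mathsf{prBPP}$ are the promise versions of P and BPP. Distinguishing circuits that accept at least $2/3$ of their inputs from circuits that accept at most $1/3$ is complete for $\mathsf{prBPP}$ [10].

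We use the *method of conditional probabilities* [1]. Suppose that under a sequence of independent random choices the expected number of bad events is less than one. If we can compute the probability of each bad event given any initial choices, then we can fix the choices one at a time without increasing this expectation. The result avoids all bad events.

## 3. De-randomizing products of tables

A *table* is a function of some of the variables, given by the list of its rational values. We say that it *reads* these variables.

**Definition 3.1.** A *$(\tau,q)$-model* is a distribution $\mu$ proportional to a given product of non-negative tables, subject to two conditions on its interaction graph, which joins two variables if one of these tables reads both. The graph has tree-width at most $\tau$, and every non-isolated variable has at most $q$ values.

Isolated variables may have any cardinality. A tree decomposition of width $\tau$ can be found in time $2^{O(\tau^3)}$ times a polynomial [4]. Given it, the $\mu$-probability of any partial assignment and the normalizing constant can be computed exactly in time $q^{O(\tau+1)}$ times a polynomial [14].

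We want to estimate $\mathbb E_\mu[f_1\cdots f_m]$ for further tables $f_i$, which need not respect the interaction graph. In this section $N$ is the total description length of the model and these tables.

### 3.1. Few tables

A table reads $O(\log N)$ bits, so enumeration handles $k$ tables in time $N^{O(k)}$. To remove $k$ from the exponent, we split the randomness into $O(\log N/\log\log N)$ blocks, of which each table sees only $O(\log\log N)$ bits apiece. The product can then restrict to so few functions of one block that we can list them all and find a sample of polylogarithmic size that is accurate for each. The Cartesian product of these samples has polynomial size.

Treating variables in blocks that meet every constraint in few places is an idea of Luby and Veličković [15]. Counting the subfunctions on a block goes back to Nechiporuk [17]. Products of small, exhaustively constructed sample spaces appear in [16]. The blocks come from a standard discrepancy argument.

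**Lemma 3.2.** *Suppose each of a set of items has a load vector in $\{0,\dots,p\}^k$, and the total load is at most $L$ in every coordinate. Let $13p\ln(4k)\le r\le L$. In time polynomial in $k$, $L$, and the number of items, we can partition the items into at most $8L/r$ blocks, each with load at most $r$ in every coordinate.*

*Proof.* Put $\beta=\sqrt{2p\ln(4k)}$. Consider a set of items with load at most $S$ in every coordinate, and give the items independent random signs. In each coordinate the squared loads sum to at most $pS$. By Hoeffding's inequality, the signed sum exceeds $\beta\sqrt S$ in absolute value with probability at most $1/(2k)$.

The loads are integers, so the conditional probabilities of these $k$ events can be computed by dynamic programming. We can therefore split the set deterministically into two parts with loads at most $S'=(S+\beta\sqrt S)/2$. Note that $\sqrt{S'}\le(\sqrt S+\beta/2)/\sqrt2$.

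By induction, after $j$ rounds of splitting all loads are at most $(\sqrt{L/2^j}+5\beta/4)^2$. Choose $j$ with $4L/r\le2^j<8L/r$. Both summands are then at most $\sqrt r/2$. □

**Theorem 3.3.** *Let $\mu$ be a $(\tau,q)$-model, and let $f_1,\dots,f_k$ be tables with values in $[0,1]$. Put $p=1$ if the interaction graph has no edges, and $p=k(\tau+1)\lceil\log_2q\rceil$ otherwise. Then $\mathbb E_\mu[f_1\cdots f_k]$ can be approximated deterministically to absolute error $\epsilon$ in time*
$$\exp\big((2k)^{O(p)}+O(\epsilon^{-3})\big)\cdot N^{O(1)}.$$

*Proof.* Let $r$ be the least integer such that
$$r\ge13p\ln(4k),\qquad 2^r\ge3/\epsilon,\qquad 2^{3r}\ge2\log_2N.$$
Set $R=2^r$, $L=R^3$, and $G=R^6$. Then $r\ge19$, and $R$ is at least $k$, $2^p$, and $18r$. By minimality of $r$,
$$L\le16\log_2N+(2k)^{O(p)}+O(\epsilon^{-3}).$$
It therefore suffices to achieve error $3/R$ in time $2^{O(L)}N^{O(1)}$. Finding a tree decomposition and performing exact inference in $\mu$ fit within this time.

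Encode the values of each variable $V$ by strings of $\lceil\log_2|\Omega(V)|\rceil\le2\log_2|\Omega(V)|$ bits. A table has at most $N$ entries, so it reads at most $L$ bits. Call a variable and its bits *marked* if some $f_i$ reads it. There are at most $kL$ marked bits.

*Step 1: cutting the model into pieces.* This step is skipped if the interaction graph has no edges. Otherwise, root a tree decomposition of the non-isolated variables, and charge the bits of each marked variable to the highest bag that contains it. While possible, select a lowest bag whose remaining subtree has charge greater than $p$, and remove that subtree.

At most $kL/p$ bags are selected, and each holds at most $p/k$ bits. Their union $\mathbf Z$ therefore has at most $2^L$ joint values. Deleting only the selected bags splits the original tree into parts of charge at most $p$. Now consider a connected component of the non-isolated variables after $\mathbf Z$ is deleted. The bags that meet it form a subtree without selected bags, so the component has at most $p$ marked bits. We call its set of marked variables, if non-empty, a *piece*.

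We enumerate the values $\mathbf z$ of $\mathbf Z$ and compute $\mu(\mathbf z)$ exactly. It suffices to approximate the conditional expectation for each $\mathbf z$ with $\mu(\mathbf z)>0$, so fix such a value. The pieces and the isolated variables are now mutually independent, and we compute the distribution of each exactly.

*Step 2: generating the marked bits.* A *seed* is a uniform element of $\{0,\dots,G-1\}$, and different seeds are independent.

Each piece receives one seed. A fixed map, obtained by rounding cumulative probabilities, turns this seed into a joint value of the piece. The error in total variation is at most $2^p/G\le R/G$.

Each marked isolated variable receives one seed *per bit*, and its bits are generated in order. If the next bit has conditional probability $\alpha$ of being 1, given the earlier bits, we set it to 1 exactly when its seed is less than $\lfloor G\alpha\rfloor$. This costs at most $1/G$ in total variation per seed, and it never produces a prefix of probability zero.

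There are at most $kL\le R^4$ seeds, so the total variation error is at most $1/R$. We also round all entries of the $f_i$ down to multiples of $1/G$, which changes their product by at most $k/G\le1/R$. Let $F$ be the product of the rounded tables, viewed as a function of the seeds. It remains to estimate the mean of $F$ within $1/R$.

*Step 3: counting subfunctions.* Let the $i$th load of a seed be the number of bits that it generates and that $f_i$ reads. Loads are at most $p$, and the total $i$th load is at most $L$. Lemma 3.2 partitions the seeds into $t\le8L/r$ non-empty blocks with all loads at most $r$. Every seed has some positive load, so a block contains at most $kr$ seeds.

Fix a block $J$. A *question* about $J$ is of one of two kinds:

- for the seed of a piece, the value of a specified bit of that piece;
- for a seed of an isolated variable, whether it is less than a specified number in $\{0,\dots,G\}$.

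A *test* on $J$ is a product of $k$ functions, each computed by a complete binary decision tree of depth $r$. The inner nodes of these trees carry questions about $J$, and the leaves carry multiples of $1/G$ in $[0,1]$.

We claim that for every fixing of the seeds outside $J$, the function $F$ is a test on $J$. To evaluate $f_i$, determine the bits that it reads, going through each isolated variable in order. The bits of $\mathbf Z$ are fixed. A bit whose seed lies outside $J$ is determined by that seed and the bits already found. A bit whose seed lies in $J$ takes one question; for an isolated variable, the number to compare with is determined by the bits already found. The number of questions is the $i$th load of $J$, which is at most $r$. Padding the trees to depth $r$ proves the claim.

There are at most $kr(G+1)\le R^9$ questions and at most $R^9$ leaf labels, and each tree has fewer than $2R$ nodes. Hence the number of tests on $J$ is at most
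$$R^{18kR}\le2^{18rR^2}\le2^L.$$
The number of assignments to the seeds of $J$ is at most $G^{kr}\le2^{6r^2R}\le2^L$. Both collections can be listed in time $2^{O(L)}$.

*Step 4: a sample for one block.* Draw $R^{11}$ independent uniform assignments to $J$. By Hoeffding's inequality, the sample mean of a given test differs from its true mean by more than $R^{-4}$ with probability at most $2e^{-2L}$. The expected number of tests for which this happens is at most $2^{L+1}e^{-2L}<1$.

We compute the distribution of each test by enumeration. Its values are multiples of $G^{-k}$, so its sum over the sample takes at most $R^{11}G^k+1=2^{O(L)}$ values. Dynamic programming therefore gives the conditional failure probabilities exactly, in time $2^{O(L)}$. The method of conditional probabilities now yields a multiset $S_J$ of $R^{11}$ assignments on which every test has error at most $R^{-4}$.

*Step 5: combining the blocks.* Output the mean of $F$ over $\prod_JS_J$. This product has $R^{11t}\le2^{88L}$ elements, so the time bound holds.

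To bound the error, start with uniform seeds and replace the distribution of one block $J$ at a time by the uniform distribution on $S_J$. The blocks stay independent throughout. By Steps 3 and 4, each replacement changes the mean by at most $R^{-4}$, whatever values the other blocks take. The total change is at most $tR^{-4}\le1/R$. □

### 3.2. Many tables

To reduce the number of tables we use the greedy form of Maurey's sampling lemma; see Barron [2]. Yin and Zhang [21, Proposition 4] apply it to deterministic counting. Norms below are those of $L^2(\mu)$.

**Lemma 3.4** ([2, 21])**.** *Let $u_1,\dots,u_m$ have values in $[-1,1]$, let $M>0$, and let $a_j\ge0$ satisfy $\sum_ja_j\le M$. Given $s\ge1$ and the inner products $\mathbb E_\mu[u_iu_j]$, we can find $v_1,\dots,v_s\in\{0,u_1,\dots,u_m\}$ such that*
$$\Big\|\sum_ja_ju_j-\frac Ms\sum_{i=1}^sv_i\Big\|\le\frac M{\sqrt s},$$
*in time polynomial in $s$ and the size of these data.*

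*Proof.* Let $v$ equal $u_j$ with probability $a_j/M$, and $0$ otherwise. Write $\bar v$ for its mean. For every function $z$, the expectation of $\|z+v-\bar v\|^2$ is at most $\|z\|^2+1$. Choosing each $v_i$ to minimize $\|\sum_{j\le i}(v_j-\bar v)\|^2$ therefore keeps this quantity at most $i$. The inner products determine all the norms involved. □

**Theorem 3.5.** *Let $\mu$ be a $(\tau,q)$-model, and let $f_1,\dots,f_m$ be tables with values in $[0,1]$. Let $\Delta\ge1$ be an integer with $\sum_j(1-\min f_j)\le\Delta$. Then $\mathbb E_\mu[f_1\cdots f_m]$ can be approximated deterministically to absolute error $\epsilon$ in time $f(\tau,q,\Delta,\epsilon)N^{O(1)}$, for a computable function $f$. If the interaction graph has no edges, the time is $2^{(\Delta/\epsilon)^{O(1)}}N^{O(1)}$.*

*Proof.* Put $\gamma_j=1-\min f_j$, and discard the tables with $\gamma_j=0$. Let $s=\lceil16\Delta^2/\epsilon^2\rceil$. Call $f_j$ *light* if $\gamma_j\le\Delta/s$. At most $s$ tables are not light.

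The tables $u_j=(1-f_j)/\gamma_j$ have values in $[0,1]$. Each inner product between them is a sum over at most $N^2$ partial assignments and can be computed exactly. Apply Lemma 3.4 with $M=\Delta$ to $g=\sum_{j\text{ light}}\gamma_ju_j$. This gives $\tilde g=(\Delta/s)\sum_iv_i$ with $\|g-\tilde g\|\le\Delta/\sqrt s$.

For numbers $y_j\in[0,1]$ we have $|\prod_j(1-y_j)-e^{-\sum_jy_j}|\le\frac12\sum_jy_j^2$. Hence, pointwise,
$$\Big|\prod_{j\text{ light}}f_j-e^{-g}\Big|\le\frac{\Delta^2}{2s},\qquad\Big|\prod_{i=1}^s\Big(1-\frac\Delta sv_i\Big)-e^{-\tilde g}\Big|\le\frac{\Delta^2}{2s}.$$
Also $|e^{-g}-e^{-\tilde g}|\le|g-\tilde g|$, because $g$ and $\tilde g$ are non-negative. Replacing the light tables by the $s$ tables $1-(\Delta/s)v_i$ thus changes the expectation by at most $\Delta^2/s+\Delta/\sqrt s\le\epsilon/2$. At most $2s$ tables remain, and we apply Theorem 3.3 to them with error $\epsilon/2$. □

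## 4. Results

We first define the parameters. The *local variance bound* $B$ is the largest ratio between two entries of one CPT. The *dependence value* $D_e$ is the product, over all variables, of the ratio between the largest and the smallest CPT entry consistent with $\mathbf e$.

Observed variables thus count at their observed values. The definition in [13] mentions only unobserved variables, but the observed ones are needed for the randomized result as well. Without them, a satisfiability instance encoded by uniform roots and one observed leaf per clause would have $D_e=1$.

Now suppose that the input designates some arcs as *strong*; the others are *weak*. Let $\tau$ be the tree-width of the moralization of the graph of strong arcs. Let $q\ge2$ bound the cardinality of the endpoints of strong arcs. For each variable $V$ put
$$\lambda_V=\max\frac{\Pr(v\mid\mathbf s,\mathbf u)}{\Pr(v\mid\mathbf s,\mathbf u')}.$$
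The maximum is over values $v$ of $V$, assignments $\mathbf s$ to its strong parents, and assignments $\mathbf u,\mathbf u'$ to its weak parents, all consistent with $\mathbf e$. We read $0/0$ as $1$, and allow $\lambda_V=\infty$. The *weak dependence value* and the *weak dependence sum* are
$$W_e=\prod_V\lambda_V,\qquad\Delta_e=\sum_V\Big(1-\frac1{\lambda_V}\Big)\le\ln W_e.$$

If all arcs are strong, then $W_e=1$. If all arcs are weak, then $\tau=0$ and $W_e\le D_e$. For an intermediate case, take the Student network of [13] with evidence $I=\neg i$, for which $D_e=39501$. Declaring only the arc from difficulty to grade weak gives $\tau=1$, $q=3$, and $W_e=0.3/0.05=6$.

### 4.1. Reinterpretation of known results

Results 19 and 20 of [13] rest on the assertion that $(d+1)$-wise independent bits suffice for forward sampling. This fails already for $d=2$. Take $n\ge4$ uniform binary roots and a chain of exclusive-or variables that computes their parity. The uniform distribution on strings of even parity is $(n-1)$-wise independent, yet it gives odd parity probability $0$ rather than $1/2$.

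The next theorem determines the status of these results. It applies the standard completeness of circuit acceptance; see Donselaar [8] for related connections between error parameterizations and BPP.

**Theorem 4.1.** *For each of the following problems, membership in XP, membership in FPT, and $\mathsf{prBPP}=\mathsf{prP}$ are equivalent:*

1. *$\{\epsilon\}$-aa-MProb and $\{d,\epsilon\}$-aa-MProb;*
2. *$\{\Pr(\mathbf e),\epsilon\}$-aa-CProb and $\{\Pr(\mathbf e),d,\epsilon\}$-aa-CProb;*
3. *$\{\Pr(\mathbf h),\epsilon\}$-ra-MProb;*
4. *$\{B,|\mathbf H\cup\mathbf E|,\epsilon\}$-ra-CProb.*

*Proof.* Assume $\mathsf{prBPP}=\mathsf{prP}$, and consider a $[0,1]$-valued random variable sampled by a given circuit. Comparing its mean with a threshold, up to a gap $\delta$ with $1/\delta$ given in unary, is a problem in $\mathsf{prBPP}$. By scanning thresholds we can therefore estimate the mean deterministically, in time polynomial in the circuit size and $1/\delta$.

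Applied to forward sampling, this puts item 1 in FPT. Remark 2.1 then gives items 2 and 3. For item 4 we estimate $\Pr(\mathbf e)$ and $\Pr(\mathbf h,\mathbf e)$ by likelihood weighting [7]. After division by the product of the largest CPT entries of the assigned variables, the weight lies in $[B^{-|\mathbf H\cup\mathbf E|},1]$. Absolute error $\epsilon B^{-|\mathbf H\cup\mathbf E|}/4$ thus suffices.

Membership in FPT implies membership in XP. For the remaining implication, take a circuit with $s$ binary NAND gates and acceptance probability $P$, where $P\le1/3$ or $P\ge2/3$. Represent the inputs by uniform roots and the gates by deterministic variables. Add a variable $H$ that agrees with the output with probability $3/4$, so that $\Pr(H=1)=1/4+P/2$. We have $d=2$, no evidence, and $\Pr(H=1)\ge1/4$. An absolute or relative approximation with $\epsilon=1/20$ distinguishes the two cases. An XP algorithm for any problem in items 1–3 does so in polynomial time.

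For item 4 we use redundancy in the manner of von Neumann [18]. Represent each input by one uniform root, and each gate by a bundle of $b$ variables, where $b$ is the least odd integer above $8\ln(100s)$. Every variable of a gate has the bundles of the gate's two inputs as parents. With probability $3/4$ it equals the NAND of their majority values. The CPTs have polynomial size, and $B=3$.

By Hoeffding's inequality, all majorities are correct except with probability $se^{-b/8}\le0.01$. A variable in the output bundle therefore equals 1 with probability within $0.01$ of $1/4+P/2$. Again an absolute or relative approximation with $\epsilon=1/20$ distinguishes the cases. □

The overview in [13] also lists CProb parameterized by the posterior and $\epsilon$ alone. This problem is NP-hard for fixed parameter values. Adding a noisy copy of a binary hypothesis variable, as above, changes a posterior $P$ to $1/4+P/2$, and absolute approximation of $P$ is NP-hard [6]. This leaves the dependence value.

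### 4.2. New results

We first show what limits the dependence on $\epsilon$, and then give the algorithms.

#### 4.2.1. A barrier to fully polynomial de-randomization

For bounded $D_e$, sampling takes time polynomial in $1/\epsilon$. Matching this deterministically would have a strong consequence.

**Theorem 4.2.** *Suppose that ra-MProb, on binary networks with dependence value at most 2, can be solved deterministically in time polynomial in $|\mathcal B|$ and $1/\epsilon$. Fix a constant $c$. Then the acceptance probability of a circuit with $n$ inputs, fan-in two, size $cn$, and depth $c\log_2n$ can be approximated deterministically within $2^{-\sqrt n}$ in time $2^{O_c(n/\log\log n)}$.*

*Proof.* Valiant's depth reduction [19] finds, in polynomial time, $m=O_c(n/\log\log n)$ wires whose removal leaves depth at most $\frac12\log_2n$. Fix values $y\in\{0,1\}^m$ for these wires, and substitute them into the circuit. The original circuit accepts $x$ with these wire values exactly when $m+1$ conditions hold: the source of each removed wire computes its entry of $y$, and the output is 1.

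Each condition reads at most $\sqrt n$ input bits. Grouping the conditions $\lfloor n^{1/4}\rfloor$ at a time gives $k=O_c(n^{3/4})$ Boolean tables $f_1,\dots,f_k$, each reading at most $n^{3/4}$ bits. The acceptance probability is the sum over $y$ of $\mathbb E[f_1\cdots f_k]$.

Let $\theta=1/(8k)$. Build a network with $n$ uniform roots and $k$ leaves $H_i\in\{-1,1\}$, where $H_i$ has conditional mean $\theta f_i(x)$. Its size is $2^{O_c(n^{3/4})}$, and its dependence value is at most $((1+\theta)/(1-\theta))^k\le e^{3/8}<2$. The leaves are independent given the roots, so
$$\theta^k\,\mathbb E[f_1\cdots f_k]=\sum_{\mathbf h\in\{-1,1\}^k}h_1\cdots h_k\Pr(\mathbf h).$$
Approximating every $\Pr(\mathbf h)$ to relative error $\epsilon=\theta^k2^{-m-\lceil\sqrt n\rceil}$ gives the right-hand side within $\epsilon$. Dividing by $\theta^k$ and summing over $y$ gives the required accuracy. The total time is $2^{O_c(m+n^{3/4}\log n)}$. □

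By the method of Williams [20], in the form given by Ben-Sasson and Viola [3], algorithms of this kind yield lower bounds for $\mathsf{E}^{\mathsf{NP}}$ against linear-size, logarithmic-depth circuits. To our knowledge, such bounds are open.

#### 4.2.2. De-randomization

We now prove the main theorem.

**Theorem 4.3.** *For networks given with a set of strong arcs, $\{\tau,q,W_e,\epsilon\}$-ra-CProb is in FPT. If no arc is strong, the running time is $2^{(W_e/\epsilon)^{O(1)}}|\mathcal B|^{O(1)}$.*

*Proof.* Restrict all CPTs to the entries consistent with $\mathbf e$. For each variable $V$ define
$$\psi_V(v,\mathbf s)=\max_{\mathbf u}\Pr(v\mid\mathbf s,\mathbf u),\qquad f_V(v,\mathbf s,\mathbf u)=\frac{\Pr(v\mid\mathbf s,\mathbf u)}{\psi_V(v,\mathbf s)},$$
with $f_V=1$ wherever $\psi_V=0$. The CPT of $V$ equals $\psi_Vf_V$, and $1/\lambda_V\le f_V\le1$.

Let $\mathbf a$ be either $\mathbf e$ or $(\mathbf h,\mathbf e)$, and substitute $\mathbf a$ into all these tables. Let $Z_{\mathbf a}$ be the sum of $\prod_V\psi_V$ over the remaining variables. The interaction graph of the $\psi_V$ is a subgraph of the moralized graph of strong arcs, so $Z_{\mathbf a}$ can be computed exactly. If $Z_{\mathbf a}=0$, then $\Pr(\mathbf a)=0$. Otherwise $\mu=\prod_V\psi_V/Z_{\mathbf a}$ is a $(\tau,q)$-model, and
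$$\Pr(\mathbf a)=Z_{\mathbf a}\cdot\mathbb E_\mu\Big[\prod_Vf_V\Big].\tag{1}$$

The expectation in (1) is at least $1/W_e$, and $\sum_V(1-\min f_V)\le\Delta_e\le\ln W_e$. Theorem 3.5 with absolute error $\epsilon/(4W_e)$ therefore gives $\Pr(\mathbf a)$ to relative error $\epsilon/4$. The quotient of the estimates for $(\mathbf h,\mathbf e)$ and $\mathbf e$ has relative error at most $\epsilon$. If no arc is strong, the interaction graph has no edges, and the second time bound of Theorem 3.5 applies. □

Declaring all arcs weak turns the FERT statement of [13, Result 14] into an FPT statement with the same parameters. This answers the question posed there.

**Corollary 4.4.** *$\{D_e,\epsilon\}$-ra-CProb and $\{D_e,\epsilon\}$-aa-CProb are in FPT, with running time $2^{(D_e/\epsilon)^{O(1)}}|\mathcal B|^{O(1)}$.*

For absolute approximation we can replace $W_e$ by $\Delta_e$, to which each variable contributes at most 1. A bounded number of variables may then have arbitrary CPTs, including deterministic ones, with any number of weak parents. This gives unconditional FPT counterparts of Results 19 and 20 of [13] in which the indegree is not a parameter.

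**Corollary 4.5.** *If $q$ bounds the cardinality of all variables, then $\{\tau,q,\Delta_e,\epsilon\}$-aa-MProb and $\{\Pr(\mathbf e),\tau,q,\Delta_e,\epsilon\}$-aa-CProb are in FPT.*

*Proof.* Equation (1) also holds when some $\lambda_V$ are infinite. For every $\mathbf s$,
$$\sum_v\psi_V(v,\mathbf s)\le\min(\lambda_V,q)\le q^{2(1-1/\lambda_V)}.$$
The last inequality is immediate for $\lambda_V\ge2$. For $\lambda_V\le2$ it follows from $-\ln(1-y)\le2y\ln2$ on $[0,1/2]$. Summing out the variables in reverse topological order gives $Z_{\mathbf a}\le q^{2\Delta_e}$.

Theorem 3.5 with error $\delta q^{-2\lceil\Delta_e\rceil}$ thus estimates $\Pr(\mathbf a)$ within $\delta$. Remark 2.1 gives the conditional case. □

The networks in Theorem 4.2 have large CPTs. When indegree and cardinality are bounded, a fully polynomial de-randomization is possible. Its proof compresses after every multiplication, as in [21].

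**Theorem 4.6.** *Fix $\tau$, $q$, and $T$. Suppose that the CPT of every variable with a weak parent has at most $T$ entries. Then ra-CProb can be solved deterministically in time polynomial in $|\mathcal B|$, $W_e$, and $1/\epsilon$.*

*Proof.* Number the tables in (1) as $f_1,\dots,f_n$, and put $\gamma_j=1-\min f_j$. Call a function *elementary* if it is zero, the indicator of a partial assignment, or the negative of such an indicator. Products of elementary functions are elementary, and their means under $\mu$ can be computed exactly.

By expanding $1-f_j$ over its entries, we write $f_j$ as a non-negative combination of at most $T+1$ elementary functions, with coefficient sum at most $1+T\gamma_j$. Put
$$M_j=\prod_{i\le j}(1+T\gamma_i)\le W_e^T,\qquad s=\big\lceil(4nW_e^{T+1}/\epsilon)^2\big\rceil.$$
Let $F_0=1$. Obtain $F_j$ by expanding $F_{j-1}f_j$ and applying Lemma 3.4 with $M=M_j$. Inductively, $F_j$ is $M_j/s$ times a sum of $s$ elementary functions, so the lemma applies at every step.

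Since $0\le f_j\le1$,
$$\|F_j-f_1\cdots f_j\|\le\|F_{j-1}-f_1\cdots f_{j-1}\|+M_j/\sqrt s.$$
Hence $\mathbb E_\mu[F_n]$ is within $\epsilon/(4W_e)$ of the expectation in (1). We finish as in Theorem 4.3. □

### 4.3. Overview

Table 1 compares our results with those of [13].

| Parameters | Problem | In [13] | Here |
|---|---|---|---|
| $\{D_e,\epsilon\}$ | ra-CProb | FERT | FPT (4.4) |
| $\{\tau,q,W_e,\epsilon\}$ | ra-CProb | – | FPT (4.3) |
| $\{\tau,q,\Delta_e,\epsilon\}$ | aa-MProb | – | FPT (4.5) |
| $\{\Pr(\mathbf e),\tau,q,\Delta_e,\epsilon\}$ | aa-CProb | – | FPT (4.5) |
| $\{d,\epsilon\}$ | aa-MProb | XP claimed | ∗ |
| $\{\Pr(\mathbf e),d,\epsilon\}$ | aa-CProb | XP claimed | ∗ |
| $\{\epsilon\}$ | aa-MProb | FERT | ∗ |
| $\{\Pr(\mathbf h),\epsilon\}$ | ra-MProb | FERT | ∗ |
| $\{\Pr(\mathbf e),\epsilon\}$ | aa-CProb | FERT | ∗ |
| $\{B,\lvert\mathbf H\cup\mathbf E\rvert,\epsilon\}$ | ra-CProb | FERT | ∗ |

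Table 1: Deterministic approximation. An asterisk means that membership in XP and membership in FPT are both equivalent to $\mathsf{prBPP}=\mathsf{prP}$ (Theorem 4.1). In the rows for Corollary 4.5, $q$ bounds all cardinalities.

## 5. Conclusion

We gave an unconditional FERT-to-FPT de-randomization of approximate inference. It applies to the dependence value without additional parameters, and it extends to networks whose strong dependencies have bounded tree-width and cardinality. The result is a complexity classification rather than a practical algorithm. The constant exponent is large, and when strong arcs are present the parameter dependence is doubly exponential in a polynomial of $\tau$, $\log q$, $W_e$, and $1/\epsilon$.

It remains open whether this dependence can be made singly exponential, whether the cardinality bound on the strong subnetwork can be dropped, and whether a suitable set of strong arcs can be found in fixed-parameter time.
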